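# A Sharp Stability Threshold for the Adversarial Form of Maximum Entropy Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Finn, Christiano, Abbeel and Levine showed that maximum entropy inverse reinforcement learning can be run as a GAN whose discriminator is given the generator's density. If the cost model is exact, the optimal cost does not depend on the generator, and they suggested that this should stabilize training. We ask how much model error this stability can withstand. Suppose that fitted densities are within a factor $e^{\pm\epsilon}$ of the data density, and that no generator exceeds $C$ times the data density. We find an explicit curve, asymptotic to $\epsilon\sqrt{C+1}=4$, that separates two regimes. Below it, the equilibrium is unique and training converges globally at a dimension-free linear rate. Above it, there can be exponentially many equilibria, and finding one is PPAD-hard, although each player's problem is convex. Under stochastic dynamics, hardness holds even with unrestricted policies, one decision per episode, and a uniformly random expert.

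## 1 Introduction

Maximum entropy inverse reinforcement learning (MaxEnt IRL) fits a cost to demonstrations by maximum likelihood [20]. A policy is then fitted to that cost. With linear costs and a convex class of trajectory distributions, these are two convex programs, solved one after the other. Finn et al. [7] showed that a sample-based version of this procedure is a generative adversarial network (GAN), whose discriminator compares the model's density with the generator's.

Their connection replaces the unknown data density in certain importance weights by the current model. This does not change the solution if the model is exact, or if the generator can reproduce the model. However, a main motivation in [7] is a generator of limited capacity that concentrates on a few modes, and cost models are rarely exact. When both players are limited, the generator influences where the cost is fitted well, and the errors in the cost influence where the generator goes.

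We determine when this feedback is harmless. The answer depends on the model error $\epsilon$ and on the generator's concentration $C$, and the boundary is sharp for every $\epsilon$. For $\epsilon=0.1$ it lies at $C\approx1376$, and for $\epsilon=1$ at $C\approx3.4$. The same boundary governs uniqueness of the equilibrium, global convergence, and computational complexity. Beyond it, the GAN can simulate an arbitrary two-player game.

We also find the effect of changing the mixture of real and generated samples. In the worst case, more weight on generated samples shrinks the stable region. Less weight restores stability for every $C$ if $e^\epsilon<3+2\sqrt2$, and no weight does so if $e^\epsilon>3+2\sqrt2$.

## 2 Background

This section defines the game and records the complexity results that we use. Trajectories $\tau$ range over a finite set, the data distribution $p$ is positive, and all expectations are exact. Operations on functions of $\tau$ are pointwise, and $\langle f,g\rangle=\sum_\tau f(\tau)g(\tau)$.

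### 2.1 The adversarial form of MaxEnt IRL

The discriminator chooses a cost $c_\theta$ and a free parameter $Z$. Write
$$s=-c_\theta-\log Z,\qquad r=e^s,$$
and let $s$ range over a closed convex set $\mathcal S$. The generator chooses $q$ from a compact convex set $\mathcal Q$ of distributions. We give generated samples a rational weight $\nu>0$; the game of [7] has $\nu=1$. The discriminator outputs $D=r/(r+\nu q)$, and the losses are
$$\mathcal L_{\rm disc}=\mathbb E_p[-\log D]+\nu\,\mathbb E_q[-\log(1-D)],\qquad \mathcal L_{\rm gen}=\mathbb E_q[\log q-s].$$
The first is convex in $s$ and the second is convex in $q$. A pair $(s,q)$ is an *$\eta$-equilibrium* if neither player can lower its own loss by more than $\eta$. An *equilibrium* has $\eta=0$.

In a *linear instance*, $\mathcal S$ is the span of a list of features, including the constant, and $\mathcal Q$ consists of the mixtures of a list of distributions. Both lists and $p$ are given as rational tables. The discriminator then performs logistic regression, and the generator chooses mixture weights.

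### 2.2 When one player is unrestricted

The gradient of the discriminator's loss with respect to $s$ is
$$g(s,q)=(r-p)\,\frac{\nu q}{r+\nu q}.\tag{1}$$
If $\log p\in\mathcal S$, the best response to every positive $q$ is $r=p$. This is the consistency of noise-contrastive estimation [12].

Suppose instead that $\mathcal S$ is a span of features including the constant, and that $\mathcal Q$ contains every normalized model. At equilibrium $q\propto r$, so the fraction in (1) is constant. The optimality conditions then say that $r$ is normalized and matches the feature expectations of $p$ (compare [8]). In both cases the GAN returns the MaxEnt IRL solution.

### 2.3 Two PPAD-complete problems

Chen, Deng and Teng [4, Theorem 1.2] proved that finding a $1/k$-approximate Nash equilibrium of a $k\times k$ bimatrix game with payoffs in $[0,1]$ is PPAD-complete.

An instance of Pure-Circuit has $n$ nodes, each the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to two rules.

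- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Deligkas et al. [6, Theorem 2.1 and Remark 2] proved that this problem is PPAD-complete, even if each node feeds at most four others.

## 3 Stability with an imperfect cost and a limited generator

Fix $\epsilon>0$ and $C>1$. We call a game *$(\epsilon,C)$-bounded* if every $q\in\mathcal Q$ has a best response $s(q)\in\mathcal S$, and
$$0<q\le Cp,\qquad |s(q)-\log p|\le\epsilon.\tag{2}$$
The best response is unique by strict convexity. A generator that reproduces only a fraction $1/C$ of the data has ratio $q/p=C$ there, so $C$ measures how strongly the generator can seek modes.

### 3.1 An interval for each trajectory

The importance weights in [7] estimate the mixture density $p+\nu q$ by $r+\nu q$. Define
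$$W=\frac{p+\nu q}{r+\nu q},\qquad \kappa_-=\sqrt D\,\bigl|\sqrt W-1\bigr|,\qquad \kappa_+=\sqrt D\,\bigl(\sqrt W+1\bigr).$$
If $s$ changes at rate $v$ and $\log q$ changes at rate $u$, then differentiating (1) gives
$$\dot g=\nu qD\,[\,Wv+(1-W)u\,].\tag{3}$$

Stability will depend on whether the intervals $(\kappa_-,\kappa_+)$ have a common point. In terms of $\rho=r/p$ and $x=\nu q/p$, we have $D=\rho/(\rho+x)$ and $W=(1+x)/(\rho+x)$. Let
$$\Gamma(\epsilon,X)=\frac{\max\kappa_-}{\min\kappa_+},$$
with both extrema taken over the rectangle $(\rho,x)\in[e^{-\epsilon},e^\epsilon]\times[0,X]$.

### 3.2 The threshold

Our main result consists of three statements.

1. For $X\ge1$,
$$\Gamma(\epsilon,X)=\frac{(e^\epsilon-e^{\epsilon/2})(X+e^{-\epsilon})}{\sqrt{X+1}+\sqrt{X+e^{-\epsilon}}}.\tag{4}$$
As $\epsilon\to0$, this equals $(1+O(\epsilon))\,\epsilon\sqrt{X+1}/4$, uniformly in $X$.

2. Suppose $\Gamma(\epsilon,\nu C)<1$. Then every $(\epsilon,C)$-bounded game has a unique equilibrium $(s^*,q^*)$. There are $\alpha,\gamma\in(0,1)$, depending only on $\epsilon$ and $\nu C$, such that the training rule
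$$q_{k+1}=\arg\min_{q\in\mathcal Q}\ \gamma\,\mathcal L_{\rm gen}(s(q_k),q)+(1-\gamma)\,\mathrm{KL}(q\|q_k)\tag{5}$$
satisfies, from every starting point,
$$\mathrm{KL}(q^*\|q_k)\le(1-\alpha\gamma)^k\,[\mathrm{KL}(q^*\|q_0)+\mathrm{KL}(q_0\|q^*)].$$
For linear instances, the equilibrium can be computed within $2^{-m}$ in time polynomial in $m$ and the input length.

3. Suppose $\Gamma(\epsilon,\nu C)>1$. Then finding an $\eta$-equilibrium of an $(\epsilon,C)$-bounded linear instance is PPAD-hard, for some $\eta$ inverse polynomial in the input length. For every $n$, there is also such an instance with $n$ mixture components, $O(n^2)$ trajectories, and at least $2^n-1$ equilibria.

Implicit constants in the proofs may depend on $\epsilon$, $C$ and $\nu$.

#### 3.2.1 The threshold has a closed form

We have $D\le1$, and $W$ lies between $1$ and $1/\rho$. Hence $\max\kappa_-=e^{\epsilon/2}-1$, attained at $(\rho,x)=(e^{-\epsilon},0)$. It remains to minimize
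$$\kappa_+(\rho,x)=\sqrt{\frac{\rho}{\rho+x}}+\frac{\sqrt{\rho(1+x)}}{\rho+x}.$$

We may assume $\rho\le1$. Indeed, if $\rho>1$ and $x\ge1$, replacing $\rho$ by $1/\rho$ increases neither summand. If $\rho>1>x$, then $D\ge\rho/(\rho+1)$ and $W\ge1/\rho$, so
$$\kappa_+(\rho,x)\ge\frac{1+\sqrt\rho}{\sqrt{1+\rho}}\ge\kappa_+(1/\rho,1).$$

For $\rho\le1$, both $D$ and $W$ are nonincreasing in $x$. At $x=X\ge1$, both summands increase with $\rho\in(0,1]$. The minimum is therefore at $(e^{-\epsilon},X)$, which gives (4).

#### 3.2.2 Below the threshold, training converges

Choose $\kappa$ with $\max\kappa_-<\kappa<\min\kappa_+$. Following Rosen [16], we take a weighted sum of the two players' optimality conditions. This leads to the quadratic form
$$F(u,v)=Dv\,[Wv+(1-W)u]+\kappa^2u(u-v).$$
Four times its determinant is
$$4DW\kappa^2-\bigl(D(1-W)-\kappa^2\bigr)^2=(\kappa^2-\kappa_-^2)(\kappa_+^2-\kappa^2)>0.$$
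By compactness, there is $\alpha\in(0,1)$ such that $F\ge\alpha\kappa^2(u^2+v^2)$ throughout the rectangle.

Take $q,q'\in\mathcal Q$. Put $v=s(q)-s(q')$ and
$$J(q,q')=\langle q-q',\log(q/q')\rangle=\mathrm{KL}(q\|q')+\mathrm{KL}(q'\|q).$$
Let $(s_t,q_t)$ interpolate linearly from $(s(q'),q')$ to $(s(q),q)$. The bounds (2) hold along this segment. With $u_t=(q-q')/q_t$, equation (3) gives
$$\frac d{dt}\Bigl[\tfrac1\nu\langle g(s_t,q_t),v\rangle+\kappa^2\langle q-q',\log q_t-s_t\rangle\Bigr]=\sum_\tau q_tF(u_t,v).$$

Integrate over $[0,1]$. Optimality of the two best responses gives $\langle g(s_1,q_1)-g(s_0,q_0),v\rangle\le0$. Also $\int\sum_\tau q_tu_t^2\,dt=J(q,q')$ and $\int q_t\,dt\ge q/2$. Therefore
$$\langle q-q',v\rangle\le(1-\alpha)J(q,q')-\frac\alpha2\sum_\tau qv^2.\tag{6}$$

In particular, $s(q)$ is continuous. The generator's best response is continuous by strict convexity, so Brouwer's theorem gives an equilibrium $(s^*,q^*)$.

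**Convergence.** Let $q^+$ be the result of applying (5) to $q$, and now put $v=s(q)-s^*$. The optimality conditions for $q^+$ and $q^*$ are
$$\langle\log q^+-\gamma s(q)-(1-\gamma)\log q,\ q^+-q^*\rangle\le0,\qquad \langle\log q^*-s^*,\ q^+-q^*\rangle\ge0.$$
Subtracting $\gamma$ times the second from the first yields
$$(1-\gamma)\bigl[\mathrm{KL}(q^+\|q)+\mathrm{KL}(q^*\|q^+)-\mathrm{KL}(q^*\|q)\bigr]+\gamma J(q^+,q^*)\le\gamma\langle v,q^+-q^*\rangle.\tag{7}$$

Write $d=\sqrt{q^+}-\sqrt q$. Since $|v|\le2\epsilon$ and $\sum d^2\le\mathrm{KL}(q^+\|q)$,
$$\langle v,q^+-q\rangle=\sum_\tau vd\,(2\sqrt q+d)\le\frac\alpha2\sum_\tau qv^2+\Bigl(\frac2\alpha+2\epsilon\Bigr)\mathrm{KL}(q^+\|q).$$
Adding (6) with $q'=q^*$ bounds the right side of (7). The terms in $\mathrm{KL}(q^+\|q)$ cancel if we take $\gamma=(1+2/\alpha+2\epsilon)^{-1}$.

Define $\Psi(q)=(1-\gamma)\mathrm{KL}(q^*\|q)+\gamma J(q,q^*)$, which lies between $\mathrm{KL}(q^*\|q)$ and $J(q,q^*)$. We have shown
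$$\Psi(q^+)\le\Psi(q)-\alpha\gamma J(q,q^*)\le(1-\alpha\gamma)\Psi(q).$$
This proves the rate. It also proves uniqueness, because every equilibrium is a fixed point of (5).

**Running time.** In a linear instance of length $L$, all probabilities are at least $2^{-L}$. By (6), the map $q\mapsto s(q)$ is $2^{O(L)}$-Lipschitz. By strong convexity of negative entropy, so is $q\mapsto q^+$.

Each half of a round minimizes a $2^{-O(L)}$-strongly convex function over a rational polytope. For the discriminator, we intersect $\mathcal S$ with a rational box slightly larger than the one in (2). The ellipsoid method solves these problems in time polynomial in $L$ and the number of bits requested [10]. It suffices to run $k=O(L+m)$ rounds, each to $O(kL+m)$ bits. This completes statement 2.

#### 3.2.3 Above the threshold, two kinds of trajectory create positive feedback

Suppose $\Gamma(\epsilon,\nu C)>1$. Choose rational interior points $(\rho_1,x_1)$ and $(\rho_2,x_2)$ of the rectangle with
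$$\kappa_1:=\kappa_-(\rho_1,x_1)>\kappa_+(\rho_2,x_2)=:\kappa_2.$$
Let $D_i,W_i$ be the corresponding values. We first build a small block with unnormalized masses.

For $i=1,2$, the block contains trajectories $i^+$ and $i^-$. Each has data mass $p_i=1/\rho_i$. Their generator masses are $q_i(1\pm u_i)$, where $q_i=x_ip_i/\nu$ and $u\in\mathbb R^2$ is small.

We add further trajectories to make $\sum g=0$ at $s=0$, $u=0$. Suppose the sum over the first four is $G\ne0$. Choose a rational $p_0\in(e^{-\epsilon},e^\epsilon)$ with $(1-p_0)G<0$. Add $m_0$ trajectories with fixed masses $(p_0,q_0)$, where
$$m_0(1-p_0)\frac{\nu q_0}{1+\nu q_0}=-G.$$
For large $m_0$, the solution $q_0$ is rational and lies in $(0,Cp_0)$.

On the block, the discriminator uses $s=b+t\phi$ with free parameters $b,t$. Here $\phi(i^\pm)=\pm\phi_i$ for nonzero numbers $\phi_i$ chosen below, and $\phi=0$ elsewhere. The loss is coercive and has a positive definite Hessian. At $u=0$ its minimizer is $b=t=0$, since $\langle g,\phi\rangle=0$ by symmetry. By the implicit function theorem, the minimizer is smooth in $u$. The bounds (2) therefore hold for small $u$.

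By (3), the optimal $t$ is given to first order by the linear function $\hat t(u)$ that solves
$$\sum_{i=1}^2q_iD_i\phi_i\,[\,W_i\phi_i\hat t+(1-W_i)u_i\,]=0.\tag{8}$$
The partial derivative of the generator's loss in $u_i$ is
$$q_i\Bigl[\log\frac{1+u_i}{1-u_i}-2t\phi_i\Bigr].\tag{9}$$
At the discriminator's best response, this equals $(Nu)_i+O(|u|^2)$, where the $2\times2$ matrix $N$ is defined by $(Nu)_i=2q_i(u_i-\phi_i\hat t(u))$.

We claim that $\phi$ can be chosen so that **$N$ is not symmetric and $u^\top Nu$ takes both signs.**

By (8), $N_{12}-N_{21}$ is a nonzero multiple of $D_1(W_1-1)-D_2(W_2-1)$. Since $|D(W-1)|=\kappa_-\kappa_+$, we have
$$|D_1(W_1-1)|>\kappa_1^2>\kappa_2^2>|D_2(W_2-1)|.$$
Thus $N$ is not symmetric. Any nonzero $u$ with $\hat t(u)=0$ gives $u^\top Nu>0$.

For a negative value, define $u_i>0$ by $q_iu_i^2/\sqrt{W_i}=\kappa_i^{-2}$, and set
$$\phi_1=u_1(1-W_1^{-1/2}),\qquad\phi_2=u_2(1+W_2^{-1/2}).$$
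These are nonzero because $\kappa_1>0$. At $\hat t=1$, the two terms of (8) equal $-1$ and $+1$. Hence $\hat t(u)=1$, and
$$u^\top Nu=2\sum_iq_iu_i(u_i-\phi_i)=2(\kappa_1^{-2}-\kappa_2^{-2})<0.$$
These properties survive small perturbations, so we may take $\phi$, and hence $N$, to be rational.

#### 3.2.4 Positive feedback simulates every matrix game

Let $A$ be a rational $n\times n$ matrix with entries in $[-2,2]$. We first write
$$-A=\sum_lw_l\,T_l^\top NT_l.\tag{10}$$
Here there are $O(n^2)$ terms, the $T_l$ are rational $2\times n$ matrices with bounded entries, and the $w_l$ are positive rationals with sum $O(n^2)$.

To obtain (10), let $T$ have the coordinate vectors $e_i,e_j$ as its rows. The skew part of $T^\top NT$ is a fixed nonzero multiple of $e_ie_j^\top-e_je_i^\top$, and exchanging the rows changes its sign. Such terms match the skew part of $-A$.

The remainder is symmetric. It is a signed combination of matrices $zz^\top$ with $z\in\{e_i,e_i+e_j\}$, whose coefficients have total magnitude $O(n^2)$. Taking $T=uz^\top$ gives $(u^\top Nu)zz^\top$. Two fixed rational choices of $u$ supply both signs, which proves (10).

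**The instance.** Take one copy of the block for each $l$, with its own two features, and multiply its masses by $\lambda w_l$. This multiplies both losses by $\lambda w_l$, once $\log(\lambda w_l)$ is absorbed into the block's constant feature.

Choose a rational $\lambda=\Theta(n^{-2})$ so that the total data mass and total generator mass are each at most $1-1/C$. Put the remaining masses on one additional trajectory, with its own indicator feature. There the best response has $r=p$, and $q\le1\le Cp$.

For $y$ in the probability simplex, let $q_y$ use $u=\delta T_ly$ in block $l$. This distribution is affine in $y$, so the generator class consists of the mixtures of $q_{e_1},\dots,q_{e_n}$. For small rational $\delta>0$, we have an $(\epsilon,C)$-bounded linear instance.

**The generator's gradient.** Suppose the discriminator is within $\eta\le1$ of optimal. Let $\Delta_l$ be the distance of its parameters in block $l$ from their optimum. The unscaled block loss is convex, and its Hessian is uniformly positive definite within distance one of the optimum. Hence
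$$\sum_l\lambda w_l\min(\Delta_l,\Delta_l^2)=O(\eta).$$
For $\eta>0$ we have $\Delta\le\sqrt\eta+\min(\Delta,\Delta^2)/\sqrt\eta$, so $\sum_l\lambda w_l\Delta_l=O(\sqrt\eta)$. Equations (9) and (10) now give
$$\nabla_y\mathcal L_{\rm gen}=-\lambda\delta^2(Ay+\zeta),\qquad\|\zeta\|_\infty=O\Bigl(n^2\delta+\frac{\sqrt\eta}{\lambda\delta}\Bigr).\tag{11}$$

Along the segment from $y$ to any vertex, the second derivative of the generator's loss is $O(\delta^2)$, which we may assume is at most $1$. If the generator is also within $\eta$ of optimal, a step of size $\sqrt\eta$ shows that the initial derivative is at least $-2\sqrt\eta$. Thus
$$\max_i(Ay)_i-y^\top Ay\le2\|\zeta\|_\infty+\frac{2\sqrt\eta}{\lambda\delta^2}.\tag{12}$$
For any $\xi\in(0,1)$, we can make this at most $\xi$ with $\delta$ and $\eta$ inverse polynomial in $n/\xi$.

**Hardness.** Take a $k\times k$ bimatrix game $(R,S)$ and shift its payoffs into $[1,2]$. Use the standard symmetrization [9]
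$$A=\begin{pmatrix}0&R\\S^\top&0\end{pmatrix},$$
with $\xi=1/(16k)$. Let $a$ be the mass of the first half of $y$. Then $\max_i(Ay)_i\ge1/2$ and $y^\top Ay\le4a(1-a)$, so $a(1-a)\ge1/16$.

Normalize the two halves of $y$ to obtain strategies for $(R,S)$. The left side of (12) is at least $a(1-a)$ times either player's regret. Both regrets are therefore at most $1/k$, which proves PPAD-hardness.

**Many equilibria.** Take $A$ to be the identity and let the discriminator respond exactly. Then $\zeta(y)$ in (11) is continuous, and we can arrange $\|\zeta\|_\infty\le1/(3n)$. For a nonempty set $I$ of coordinates, let $\bar\zeta$ be the average of $\zeta_i$ over $I$. The map
$$y_i\mapsto 1/|I|-\zeta_i(y)+\bar\zeta(y)\qquad(i\in I)$$
sends the face of the simplex indexed by $I$ into its relative interior, so it has a fixed point.

At that point, $y_i+\zeta_i$ is constant and at least $2/(3n)$ on $I$, and it is at most $1/(3n)$ off $I$. By (11) and convexity, this is an equilibrium. Since $A$ is invertible, (10) shows that $y\mapsto q_y$ is injective. The $2^n-1$ choices of $I$ therefore give distinct equilibria, completing statement 3.

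### 3.3 Discussion

For $\nu C\ge1$, the extreme points in Section 3.2.1 identify the source of instability. Where the generator is nearly absent, model error makes the fitted cost sensitive to relative changes in $q$. Where the generator is concentrated, the discriminator's loss has little curvature per unit of generator mass. Features and mixture weights shared between the two regions close the loop.

The result also describes the effect of the sample weight $\nu$. The function $\Gamma(\epsilon,X)$ is nondecreasing and unbounded in $X$, and
$$\lim_{X\to0}\Gamma(\epsilon,X)=\frac{e^{\epsilon/2}-1}{1+e^{-\epsilon/2}}.$$
This limit is less than one exactly when $e^\epsilon<3+2\sqrt2$. In that case, for every $C$, statement 2 applies to all $(\epsilon,C)$-bounded games once $\nu$ is small enough. If $e^\epsilon>3+2\sqrt2$, statement 3 applies for every $\nu$ and every $C>1$.

For a fixed positive $q$, the gradient (1) tends to $r-p$ as $\nu\to\infty$, which recovers maximum likelihood. This is consistent with hardness at large $\nu$, because the limit is not uniform over generators with $q/p$ of order $1/\nu$ or less.

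## 4 Stochastic dynamics

A random environment limits the generator even when every policy is allowed. Let $P(\tau)$ be the product of the environment's probabilities along $\tau$, and write
$$p=P\pi_E,\qquad q=P\pi,\qquad r=Pe^h,\qquad h=-c_\theta-\log Z,$$
where $\pi_E$ is the expert's policy. We take $\nu=1$ and a single parameter $Z$. As noted in [7], $P$ cancels from the discriminator. The generator's loss is the usual entropy-regularized objective $\mathbb E_q[\log\pi-h]$. We prove the following statement.

> There is a constant $c>0$ such that finding a $(c/n)$-equilibrium is PPAD-hard for decision processes with $O(n)$ states. This holds with one decision per episode, at most two actions, unrestricted policies, and linear costs with bounded features and weights in $[-1,1]$. The expert may be taken to be uniformly random.

This expert is entropy-regularized optimal for the zero cost, so the underlying IRL problem is trivial. Its trajectory distribution, however, will lie outside the Boltzmann family used by the discriminator.

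**The instance.** Take a Pure-Circuit instance with nodes $1,\dots,n$. The parameters are $b=-\log Z$ and $\theta_0,\dots,\theta_n\in[-1,1]$. Associate a linear form $\ell_j(\theta)$ with each node:

- The output of a NOR gate with inputs $i,k$ receives $-\theta_i-\theta_k-\theta_0$.
- The outputs of a PURIFY gate with input $i$ receive $2\theta_i+\theta_0$ and $2\theta_i-\theta_0$.

The initial state is $\mathsf A$ or $\mathsf B$ with probability $(1-\omega)/2$ each, and is node $j$ with probability $\omega/n$. State $\mathsf A$ has one action, and the others have actions $a=\pm1$. After an action at node $j$, a fair coin $o\in\{0,1\}$ selects a terminal state. Set
$$h(\mathsf A)=b+2\theta_0,\qquad h(\mathsf B,a)=b+\theta_0,$$
$$h(j,a,0)=b+a\theta_j,\qquad h(j,a,1)=b-M\theta_0+aK\ell_j(\theta).$$
We will choose constants $K,M,\omega,c$ in that order, independently of $n$.

The discriminator's loss is $\sum_\tau P\,\Lambda(h,\pi_E,\pi)$, where
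$$\Lambda(h,\pi_E,\pi)=\pi_E\log(1+\pi e^{-h})+\pi\log(1+e^h/\pi)\ge0,\qquad \partial_h\Lambda=\frac{(e^h-\pi_E)\pi}{e^h+\pi}.$$
We extend $\Lambda$ continuously by zero at $\pi=0$. The term for $\mathsf A$ keeps the optimal $b$ bounded uniformly over policies, so an equilibrium exists by Kakutani's theorem.

Fix any $(c/n)$-equilibrium. Write $z_j=\pi(+1\mid j)$ and $\beta=\log2$, and let $\sigma$ be the logistic function.

**Outcome 0 records the policy in the cost.** Consider
$$\Phi(b,t,z)=\Lambda(b+t,\tfrac12,z)+\Lambda(b-t,\tfrac12,1-z),\qquad t\in[-1,1].$$
At $b=-2\beta$, the sign of $\partial_h\Lambda$ shows that all minimizers in $t$ lie in $[-\beta,\beta]$. The unique minimizer is $\beta$ when $z=1$, and $-\beta$ when $z=0$.

By compactness, there is a constant $\xi\in(0,\beta/10]$ with the following property. If $|b+2\beta|\le\xi$ and $t$ minimizes $\Phi(b,\cdot,z)$ to within $\xi$, then
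$$|t|\le1.1\beta,\qquad z\ge1-\xi\Rightarrow t\ge0.9\beta,\qquad z\le\xi\Rightarrow t\le-0.9\beta.\tag{13}$$
Choose an integer $K$ with $\sigma(K\beta/2-1)\ge1-\xi/2$. Put $\pi_0=\sigma(-3K-1)/2$, and choose an integer $M$ with $12Ke^{3K-M/2}/\pi_0\le\xi/4$.

**States $\mathsf A$ and $\mathsf B$ fix $b$ and $\theta_0$.** For every policy, their contribution to the loss is uniquely minimized at $(b,\theta_0)=(-2\beta,\beta)$. Compare the discriminator with one that uses these values and has $\theta_1=\dots=\theta_n=0$. Since $\Lambda\ge0$, the excess loss at these two states is at most $c+O_{K,M}(\omega)$. By convexity, and compactness of the set of policies at $\mathsf B$, sufficiently small $\omega$ and $c$ ensure
$$|b+2\beta|\le\xi,\qquad|\theta_0-\beta|\le\xi.\tag{14}$$

**The policy evaluates the gates.** The generator's best response at node $j$ is $\sigma(\theta_j+K\ell_j)$. Its excess loss is at least $\omega/n$ times the KL divergence of its policy at $j$ from this response. By Pinsker's inequality, for small $c$,
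$$|z_j-\sigma(\theta_j+K\ell_j)|\le\sqrt{c/\omega}\le\min(\pi_0,\xi/2).\tag{15}$$
Since $|\ell_j|\le3$, both actions have probability at least $\pi_0$.

**Outcome 1 barely affects the node weights.** By (14), $b\le0$ and $\theta_0\ge1/2$. Thus $h(j,a,1)\le3K-M/2$ for all values of the node weights. At these outcomes,
$$0\le\partial_h\Lambda+\frac12=\frac{e^h(\pi+1/2)}{e^h+\pi}\le\frac{3e^{3K-M/2}}{2\pi_0}.$$

As a function of one weight $t=\theta_k$ with $k\ge1$, write
$$\frac{2n}\omega\,\mathcal L_{\rm disc}=\Phi(b,t,z_k)+R(t).$$
Only outcomes with $o=1$ contribute to $R'$, and the constants $-1/2$ cancel between the two actions. The coefficients of $\theta_k$ in the forms $\ell_j$ have total magnitude at most $8$. Therefore
$$|R'|\le12Ke^{3K-M/2}/\pi_0\le\xi/4.$$
It follows that $\theta_k$ minimizes $\Phi(b,\cdot,z_k)$ to within $2c/\omega+\xi/2$. This is at most $\xi$ for small $c$, so (13) applies to every node.

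**Reading off the solution.** Assign node $j$ the value $1$ if $\theta_j\ge0.9\beta$, the value $0$ if $\theta_j\le-0.9\beta$, and $\bot$ otherwise. By (13) and (15), $\ell_j\ge\beta/2$ forces value $1$, and $\ell_j\le-\beta/2$ forces value $0$.

For a NOR gate, two inputs equal to $0$ give $\ell_j\ge0.7\beta$, and any input equal to $1$ gives $\ell_j\le-0.7\beta$. For a PURIFY gate, an input in $\{0,1\}$ gives both forms the correct sign and magnitude at least $0.7\beta$. For any input, one of the two forms has magnitude at least $\theta_0\ge0.9\beta$. Every gate is satisfied, which completes the proof.

## 5 Related Work

For a fixed generator, the discriminator performs the noise-contrastive estimation of Gutmann and Hyvärinen [12]. Goodfellow [8] showed that using the model itself as noise recovers the likelihood gradient. Riou-Durand and Chopin [15] compared the estimator with Monte Carlo maximum likelihood. Singh et al. [18] studied a ranking version with a learned sampler, including the consistency of adversarial training. Our question concerns the feedback that arises when the model and the sampler are both imperfect.

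Fu et al. [13] adapted the discriminator of [7] to state-action pairs, and Arenz and Neumann [2] gave that algorithm a non-adversarial derivation. Guan et al. [11] proved global convergence for minimax imitation learning. Zeng et al. [19] and Schlaginhaufen and Kamgarpour [17] gave optimization and statistical guarantees for likelihood and minimax forms of IRL. Those analyses start from a single objective, whereas the game of [7] has two. Our convergence proof applies Rosen's weighted monotonicity [16] and the usual three-point identity for KL steps. What is new is the exact range in which a suitable weight exists, and the proof that uniqueness and tractability fail outside that range.

Daskalakis et al. [5] and Bernasconi and Castiglioni [3] proved PPAD-hardness for nonconvex-nonconcave minimax problems, where the reduction designs the objective. Closest in form to our result is the transition from convergence to PPAD-hardness that Anagnostides et al. [1] proved for performative prediction. There the transition occurs at a previously known contraction bound. Here the two losses are prescribed, and the boundary is derived from the density ratios that enter them.

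## 6 Discussion

The stability suggested by Finn et al. survives a precise amount of model error. For their game, the guarantee holds when $\Gamma(\epsilon,C)<1$, which for small errors means approximately $\epsilon\sqrt{C+1}<4$. Beyond this curve their gradient identities remain valid, but the GAN is as hard to solve as a general two-player game. MaxEnt IRL on the same instances remains convex.

These results concern worst-case instances and exact expectations. The hardness statements require inverse polynomial accuracy, and we have not treated the boundary $\Gamma=1$. It would be useful to know whether the uniform bounds (2) can be replaced by moment bounds for well-behaved features, and whether the state-action discriminator of [13] has a similar threshold.

## References

[1] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

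[2] O. Arenz, G. Neumann. Non-adversarial imitation learning and its connections to adversarial methods. arXiv:2008.03525, 2020.

[3] M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

[4] X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *JACM*, 2009. arXiv:0704.1678.

[5] C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.

[6] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

[7] C. Finn, P. Christiano, P. Abbeel, S. Levine. A connection between generative adversarial networks, inverse reinforcement learning, and energy-based models. arXiv:1611.03852, 2016.

[8] I. Goodfellow. On distinguishability criteria for estimating generative models. arXiv:1412.6515, 2014.

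[9] J. Griesmer, A. Hoffman, A. Robinson. On symmetric bimatrix games. IBM research report, 1963.

[10] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] Z. Guan, T. Xu, Y. Liang. When will generative adversarial imitation learning algorithms attain global convergence. arXiv:2006.13506, 2020.

[12] M. Gutmann, A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR*, 2012.

[13] J. Fu, K. Luo, S. Levine. Learning robust rewards with adversarial inverse reinforcement learning. *ICLR*, 2018.

[14] C. Finn, S. Levine, P. Abbeel. Guided cost learning: Deep inverse optimal control via policy optimization. *ICML*, 2016. (The sample-based method analyzed in [7]; rule (5) is a penalized form of its KL-constrained policy step.)

[15] L. Riou-Durand, N. Chopin. Noise contrastive estimation: asymptotics, comparison with MC-MLE. arXiv:1801.10381, 2018.

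[16] J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 1965.

[17] A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[18] S. Singh, S. Tu, V. Sindhwani. Revisiting energy based models as policies: Ranking noise contrastive estimation and interpolating energy models. arXiv:2309.05803, 2023.

[19] S. Zeng, C. Li, A. Garcia, M. Hong. Maximum-likelihood inverse reinforcement learning with finite-time guarantees. *NeurIPS*, 2022.

[20] B. Ziebart, A. Maas, J. A. Bagnell, A. Dey. Maximum entropy inverse reinforcement learning. *AAAI*, 2008.
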